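\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The exact stability condition for networks of exponential queues with ergodic batch input and negative arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We study open networks of exponential single-server queues in which a served customer may be routed to another queue as a positive or a negative customer (G-networks). The external input consists of batches of positive customers, negative customers and disasters. It may be any stationary ergodic process with finite rates that is independent of service and routing. In general such a network is neither monotone nor of product form. We prove that queue $i$ is stable if and only if its drift $\gamma_i$, computed with that queue alone saturated, is negative, and that it grows at rate $\max(\gamma_i,0)$. This holds for any number of queues and includes the critical case. For regenerative input with finite second moments, such as a batch renewal stream with Poisson negative arrivals, we show that a simulation of polynomial length estimates $\gamma_i$ at every load. For such input we also bound the stationary mean content by an explicit constant over $|\gamma_i|$ at every stable queue that receives no disasters. When there are no disasters and the external negative customers are Poisson, we find all routing graphs on which stability depends on the input only through its rates. On every other graph, Gelenbe's traffic condition is neither necessary nor sufficient. An example shows that growth rates can be random if service completions may trigger disasters.\\
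\textbf{Keywords:} Batch arrival, Coupling, Disasters, G-network, Negative customers, Renewal process, Stability

\section{Introduction}\label{sec1}
Negative customers were introduced by Gelenbe \cite{G89,G91} as a feature of networks. A customer served at one node may join another node, or may arrive there as a negative customer and remove someone who is present. Gelenbe proved that, with single Poisson arrivals and exponential servers, the stationary law has product form whenever a system of nonlinear traffic equations has a solution with all loads below one. Gelenbe and Schassberger \cite{GS} studied the existence of solutions of these equations. Chao \cite{Chao} extended the product form to disasters, which empty a node.

Work on more general input has concentrated on one node. Gelenbe, Glynn and Sigman \cite{GGS} studied the stability of a single queue with negative arrivals, and Yang and Chae \cite{YC} solved the $GI/M/1$ case. Our starting point is the paper of Gupta, Kumar and Barbhuiya \cite{GKB} on the $GI^X/M/1$ queue with Poisson negative customers and disasters. They obtain its stationary distribution and its stability conditions. Their motivating application is a network of computers in which messages come in batches and signals delete them. We ask when a network of such queues is stable.

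Without negative customers the question is well understood. Goodman and Massey \cite{GM} classified the nodes of an overloaded Jackson network, Meyn and Down \cite{MD} treated general arrival and service distributions, and Baccelli and Foss \cite{BF94,BF95} extended Loynes' theory \cite{Loynes} to Jackson-type networks with stationary ergodic data. These results use monotonicity, or the fact that mean rates determine the flows. Routed negative customers destroy both properties. One more customer at one node can mean one fewer at another. Moreover, the rate of removals depends on how often two nodes are busy together.

Some tools exist for non-monotone systems. Moyal \cite{Moyal} gave a general backward scheme, and Dimitriou and Pappas \cite{DP} found the stability region of a two-user random access G-network. But there is no general method in high dimension, since Gamarnik \cite{Gam} proved that stability of homogeneous random walks in an orthant is undecidable. We know of no earlier necessary and sufficient stability condition for G-networks of arbitrary size with batch or renewal input.

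We prove three results for open G-networks with exponential servers, where disasters come only from outside.
\begin{enumerate}
\item For stationary ergodic input, each node obeys Loynes' dichotomy with one drift $\gamma_i$, whether or not the other nodes are stable. The drift is defined by a network with one node fewer (Theorem \ref{main}).
\item For regenerative input with finite second moments, throughputs measured over $n$ cycles from an empty start have mean error $O(n^{-1/2})$. The constant is polynomial and does not depend on the distance to the stability boundary. Hence stability can be tested by simulation, given any positive margin. We also obtain a bound of Kingman's type \cite{Kingman} on mean contents and, for stable networks, a polynomial bound on the coupling time (Theorem \ref{quant} and Corollary \ref{alg}).
\item Without disasters, and with Poisson external negative customers, the rates decide stability on a routing graph exactly when no third node can be reached from the head of a negative edge (Theorem \ref{graph}). So in general no formula in the rates can replace $\gamma_i$.
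\end{enumerate}

The main observation is that one extra customer alters the outcome of only boundedly many services on average, however long it stays. It follows that the flows always converge in Loynes' backward scheme, even when the queue lengths do not.

Several ingredients are borrowed. Saturating a node is the idea behind induced chains \cite{FMM} and dominant systems \cite{Szp}. It differs from the saturation of the input in \cite{BF95}. Following a discrepancy along the routing chain is familiar from monotone networks; see Blanchet and Chen \cite{BC} for reflected Brownian motion. Our variance estimates use the resampling method of Efron and Stein \cite{ES}, in the martingale form used by Wu \cite{Wu}.

Section \ref{sec2} describes the model and Section \ref{sec3} contains the steady-state analysis. Special cases and counterexamples follow in Section \ref{sec4}, a numerical example in Section \ref{sec5}, and concluding remarks in Section \ref{sec6}. Two lemmas are proved in the Appendix.

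\section{Model description}\label{sec2}
There are $d$ nodes, each with one server and an infinite buffer. The state $x\in\mathbb{Z}_+^d$ counts the positive customers, and $\|x\|=\sum_i|x_i|$. Three operations, called \emph{letters}, act on node $i$:
\[
A_i:\ x_i\mapsto x_i+1,\qquad R_i:\ x_i\mapsto\max(x_i-1,0),\qquad D_i:\ x_i\mapsto0 .
\]
They represent a positive customer, a negative customer and a disaster.

The \emph{input} is a locally finite point process on $\mathbb{R}$. Each point carries a finite word of letters, which are applied in order. We assume that the input is stationary and ergodic, and that $A_i,R_i,D_i$ occur in it at finite rates $\lambda_i,\eta_i,\delta_i$. Thus $\lambda_i$ counts customers rather than batches. A batch may be spread over several nodes, and the three kinds of arrival may be dependent.

Server $i$ is represented by a Poisson clock of rate $\mu_i>0$. Each ring has an independent mark, which is $A_j$ with probability $p^+_{ij}$, is $R_j$ with probability $p^-_{ij}$, and is blank otherwise. Here $p^\pm_{ii}=0$. If node $i$ is nonempty, the ring is \emph{effective}: one customer leaves node $i$ and the mark is applied. Otherwise the ring is \emph{lost} and nothing happens. We also call a letter $R_i$ lost if it is applied to an empty node. The marked clocks are independent of each other and of the input. They are mixing, so input and clocks are jointly ergodic.

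Put $p_{ij}=p^+_{ij}+p^-_{ij}$. We assume that the network is open, which means that the matrix $P=(p_{ij})$ has spectral radius below one. Define
\begin{equation}\label{h}
h=(I-P)^{-1}\one,\qquad H=\max_ih_i,\qquad\text{so that}\quad h_i=1+\sum_jp_{ij}h_j .
\end{equation}

We write $X$ for the network started at time $0$ from a fixed state, and $X^s$ for the network started empty at time $s$. All copies use the same input and clocks, and paths are right-continuous. Node $i$ is \emph{stable} if the laws of $X_i(t)$, $t\ge0$, are tight. The network is stable if all its nodes are.

Over $(0,t]$, let $S_i(t)$ count the effective rings at $i$, and let $Q_i(t)$ count the lost rings at $i$ together with the lost letters $R_i$. Let $F_i(t)$ be the number of letters $A_i$ applied, minus the number of letters $R_i$ applied, minus the number of all rings at $i$. Applied marks are counted as letters here. Then
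\begin{equation}\label{balance}
X_i(t)=X_i(0)+F_i(t)+Q_i(t)\qquad\text{if }\delta_i=0 .
\end{equation}

To \emph{saturate} node $i$ is to make all its rings effective. The other nodes then form a network of the same kind. We delete all letters and marks with index $i$, and add the marks of clock $i$ to the input. Let $\rho^{(i)}_j$ be the long-run fraction of time that node $j$ is busy in this smaller network. It exists by Theorem \ref{main}(a), whose proof does not use saturation. Define
\begin{equation}\label{gamma}
g_i(y)=\lambda_i-\eta_i-\mu_i+\sum_{j\ne i}\mu_jy_j(p^+_{ji}-p^-_{ji}),\qquad
\gamma_i=\begin{cases}g_i(\rho^{(i)}),&\delta_i=0,\\-\infty,&\delta_i>0.\end{cases}
\end{equation}

\section{The steady-state analysis}\label{sec3}
The analysis rests on a comparison of two copies of the network. A \emph{mismatch} is a ring that is effective in exactly one copy. Let $\mathcal F_t$ be generated by the whole input and the marked rings up to time $t$. Since we can condition on the input, the times in the following lemma may depend on the input. The proof is in the Appendix.

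\begin{lemma}\label{couple}
Let two copies $X,Y$ start at time $s$ from $\mathcal F_s$-measurable states at distance $\Delta$. Let $M$ be the number of mismatches in $(s,\infty)$, and let $C$ be the total variation of $X-Y$ there in the norm $\|\cdot\|$. Then $\|X-Y\|$ is nonincreasing, and
\[
M\le C\le\Delta+2M,\qquad \E[M\mid\mathcal F_s]\le H\Delta,\qquad \E[M^2\mid\mathcal F_s]\le3H^2\Delta^2 .
\]
In particular $\E[C\mid\mathcal F_s]\le3H\Delta$.

Suppose instead that $\Delta=0$ and that $J$ customers are inserted into $Y$ during $[s,t]$ by an adapted rule. Then $\|X(t)-Y(t)\|\le J$, and the mean number of mismatches up to time $t$ is at most $H\,\E J$.
\end{lemma}

\subsection{The stability condition}
\begin{theorem}\label{main}
For every network of Section \ref{sec2} and every initial state, the following hold.
\begin{enumerate}
\item[(a)] Almost surely $t^{-1}\int_0^t\one\{X_i(u)>0\}\,du\to\rho_i$, where the constant $\rho_i$ does not depend on the initial state.
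\item[(b)] Almost surely $X_i(t)/t\to v_i=\max(\gamma_i,0)$.
\item[(c)] If $\gamma_i<0$, then almost surely, for every $t$, $X_i^s(t)$ takes one finite value $X_i^*(t)$ for all sufficiently negative $s$. These processes $X_i^*$ are jointly stationary and ergodic. Moreover $\Prob(X_i^*(0)>0)=\rho_i<1$, and $\Prob(X_i(t)\ne X_i^*(t))\to0$ as $t\to\infty$.
\item[(d)] If $\gamma_i\ge0$, then $\rho_i=1$ and $X_i(t)\to\infty$ in probability.
\end{enumerate}
Thus node $i$ is stable if and only if $\gamma_i<0$. If all nodes are stable, then $X^*$ is the unique stationary regime, and almost surely $X(t)=X^*(t)$ for all large $t$.
\end{theorem}

We first construct the stationary flows, with no assumption on the load.

\begin{lemma}\label{flows}
Almost surely, on every bounded interval, the increments of $X^s$ and its set of effective rings do not depend on $s$ once $s$ is sufficiently negative. Let $Z(t)$ be the eventual value of $X^s(t)-X^s(0)$. The variation of $Z$ on $(0,1]$ has finite mean, and the variation of $X-Z$ on $(0,t]$ is almost surely $o(t)$.
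\end{lemma}
\begin{proof}
For an input epoch $\tau$, let $X^{\tau-}$ be the copy started empty just before $\tau$. Let $C_\tau$ be the variation measure of $X^{\tau-}-X^\tau$ on $(\tau,\infty)$. The distance between these copies at time $\tau$ is at most the number of positive customers arriving at $\tau$. Put $\bar C=\sum_\tau C_\tau$. By stationarity and Lemma \ref{couple},
\begin{equation}\label{transport}
\E\,\bar C(0,1]=\sum_{k\in\mathbb Z}\E\sum_{\tau\in(0,1]}C_\tau(k,k+1]
=\E\sum_{\tau\in(0,1]}C_\tau(\mathbb R)\le3H\sum_i\lambda_i .
\end{equation}
The measures $C_\tau$ are integer valued. Hence only finitely many of them charge any bounded interval.

Rings do not change the empty state, so for $s<s'\le t$,
\[
X^s(t)-X^{s'}(t)=\sum_{\tau\in(s,s']}\bigl(X^{\tau-}(t)-X^\tau(t)\bigr).
\]
This proves the claim about increments. A ring at $i$ is effective exactly when coordinate $i$ falls at that instant, so the claim about rings follows.

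The same identity bounds the variation of $X^0-Z$ on $(0,t]$ by $\sum_{\tau\le0}C_\tau(0,t]$. The variation of $X^0$ on $(0,1]$ is at most twice the number of input letters and rings there. With (\ref{transport}), this gives the finite mean.

For $u>0$, let $\bar C_u$ be the sum over $\tau$ of the restrictions of $C_\tau$ to $(\tau+u,\infty)$. Then
\[
\sum_{\tau\le0}C_\tau(0,t]\le\bar C(0,u]+\bar C_u(0,t].
\]
By the ergodic theorem and the computation in (\ref{transport}), $\bar C_u(0,t]/t$ tends to $\E\sum_{\tau\in(0,1]}C_\tau(\tau+u,\infty)$. This limit tends to $0$ as $u\to\infty$, by dominated convergence. Finally, $X-X^0$ has finite total variation by Lemma \ref{couple}.
\end{proof}

Let $S_i^*,F_i^*$ and, when $\delta_i=0$, $Q_i^*$ be the eventual values of the corresponding counts for $X^s$. Like $Z$, they have stationary ergodic increments. By Lemma \ref{flows} and (\ref{balance}), they differ from $S_i,F_i,Q_i$ by $o(t)$. For now, define $\rho_i$ and $v_i$ by $\mu_i\rho_i=\E S_i^*(1)$ and $v_i=\E Z_i(1)$. Then, almost surely,
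\[
S_i(t)/t\to\mu_i\rho_i,\qquad X_i(t)/t\to v_i\ge0 .
\]

The martingale $S_i(t)-\mu_i\int_0^t\one\{X_i(u)>0\}du$ has predictable quadratic variation at most $\mu_it$, so it is $o(t)$. This proves Theorem \ref{main}(a). The same argument for effective rings with a given mark shows that $F_i(t)/t\to g_i(\rho)$. Since $Q_i$ includes the lost rings, (\ref{balance}) gives
\begin{equation}\label{Qrate}
\lim_{t\to\infty}Q_i^*(t)/t=v_i-g_i(\rho)\ge\mu_i(1-\rho_i)\qquad\text{if }\delta_i=0 .
\end{equation}

\begin{lemma}\label{dich}
If $\rho_i<1$, then $v_i=0$ and the conclusions of Theorem \ref{main}(c) hold. Also $X_i(t)=X_i^0(t)$ for all large $t$, almost surely.

If $\rho_i=1$, then almost surely $X_i^s\to\infty$ uniformly on bounded intervals as $s\to-\infty$. Also $\delta_i=0$, $v_i=g_i(\rho)$, and $X_i(t)\to\infty$ in probability.
\end{lemma}
\begin{proof}
Let $\rho_i<1$. The rings at $i$ that are lost in the limit have positive rate, so they occur arbitrarily early and arbitrarily late. If one occurs at $\tau<t$, then $X_i^s(t)=Z_i(t)-Z_i(\tau)$ for all sufficiently negative $s$. This defines $X_i^*$ as a shift-covariant function of the input and clocks, which gives joint stationarity and ergodicity. Since $X_i^*$ vanishes at arbitrarily late times, $v_i=0$.

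By Lemma \ref{couple}, $X-X^0$ is eventually constant, and there are finitely many mismatches. The copy $X^0$ loses infinitely many rings at $i$, so coordinate $i$ of the constant is zero. Also,
\[
\Prob(X_i^0(t)\ne X_i^*(t))=\Prob(X_i^{-t}(0)\ne X_i^*(0))\to0 .
\]
Hence $\Prob(X_i(t)\ne X_i^*(t))\to0$, and part (a) then gives $\Prob(X_i^*(0)>0)=\rho_i$.

Now let $\rho_i=1$. Then almost surely no ring at $i$ is lost in the limit. Suppose that, for some $k$, the event $\{\liminf_{s\to-\infty}X_i^s(0)\le k\}$ has positive probability. For small $\varepsilon$, it still does after we require that $(0,\varepsilon]$ contain no input epoch. This event belongs to $\mathcal F_0$. Independently of it, with positive probability, clock $i$ rings $k+1$ times in $(0,\varepsilon]$ and no other clock rings. The last of these rings is then lost for arbitrarily negative $s$, which is a contradiction.

So $X_i^s(0)\to\infty$, and Lemma \ref{flows} makes the divergence uniform on bounded intervals. This rules out letters $D_i$ and gives $Q_i^*\equiv0$. Hence $v_i=g_i(\rho)$ by (\ref{Qrate}). Finally, $X_i(t)\ge X_i^0(t)-\|X(0)\|$, and $X_i^0(t)$ has the law of $X_i^{-t}(0)$.
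\end{proof}

Saturating node $i$ changes the traffic that returns to it, in either direction. The next lemma shows that this change is too small to reverse the sign of the drift. Let $q_i$ be the probability that the killed Markov chain with matrix $P$, started at $i$, returns to $i$. The network is open, so $q_i<1$.

\begin{lemma}\label{sat}
If $\delta_i=0$, then $|\gamma_i-g_i(\rho)|\le q_i\mu_i(1-\rho_i)$.
\end{lemma}
\begin{proof}
For $j\ne i$, let $u_j$ be the probability that this chain reaches $i$ from $j$. Then
\[
u_j=p_{ji}+\sum_{k\ne i}p_{jk}u_k,\qquad q_i=\sum_{k\ne i}p_{ik}u_k .
\]
Let $W$ be the network with node $i$ saturated. Start $X$ and $W$ empty, and put $V=\sum_{j\ne i}u_j|X_j-W_j|$. An operation applied in both copies cannot increase $V$.

A mismatch at $j\ne i$ lowers $|X_j-W_j|$ by one, and its mark is applied in one copy only. Averaged over the mark, the change in $V$ is at most $-u_j+\sum_{k\ne i}p_{jk}u_k=-p_{ji}$. A ring at $i$ that is lost in $X$ has its mark applied in $W$ only, which raises $V$ by at most $q_i$ on average.

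Let $M_j(t)$ count the mismatches at $j$, and let $L_i(t)$ count the rings at $i$ lost in $X$. Since $V(0)=0\le V(t)$,
\[
\sum_{j\ne i}p_{ji}\,\E M_j(t)\le q_i\,\E L_i(t).
\]
The numbers of effective rings at $j$ in $X$ and $W$ differ by at most $M_j(t)$. Divide by $t$, and use part (a) and bounded convergence in both networks. This gives
\[
\sum_{j\ne i}p_{ji}\,\mu_j\,|\rho_j-\rho^{(i)}_j|\le q_i\mu_i(1-\rho_i).
\]
The lemma follows from (\ref{gamma}), because $|p^+_{ji}-p^-_{ji}|\le p_{ji}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) is already proved. If $\rho_i=1$, Lemmas \ref{dich} and \ref{sat} give $\gamma_i=g_i(\rho)=v_i\ge0$. If $\rho_i<1$ and $\delta_i>0$, then $\gamma_i=-\infty$. If $\rho_i<1$ and $\delta_i=0$, then $v_i=0$, so (\ref{Qrate}) gives $-g_i(\rho)\ge\mu_i(1-\rho_i)>0$. Lemma \ref{sat} then gives
\begin{equation}\label{sandwich}
0<(1-q_i)|g_i(\rho)|\le-\gamma_i\le2|g_i(\rho)| .
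\end{equation}
Hence $\gamma_i<0$ exactly when $\rho_i<1$, and (b)--(d) follow from Lemma \ref{dich}.

Suppose that all nodes are stable. By Lemma \ref{dich}, the copies started from all the countably many initial states eventually agree with $X^0$. One of these copies is $X^*$. If $Y$ is any stationary regime, then $\Prob(Y(0)\ne X^*(0))=\Prob(Y(t)\ne X^*(t))\to0$, which proves uniqueness.
\end{proof}

\subsection{Bounds for batch renewal input}\label{sec32}
We now assume that the input is \emph{regenerative}. This means that there are epochs $\cdots<T_0=0<T_1<\cdots$ such that the pieces of input on the cycles $(T_{k-1},T_k]$, together with their lengths, are i.i.d., and $a=\E T_1<\infty$. We count these epochs as part of the input. The main example is a renewal stream of vector batches superposed with independent compound Poisson streams of any letters. This includes the input of \cite{GKB}.

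Theorem \ref{main} applies to the stationary version of this input. We work with the version having $T_0=0$. Shift-invariant almost sure statements hold for both versions \cite{BB}, so $Z,S^*,Q^*$ and $X^*$ are defined as before and have the same long-run rates.

Let $N_k$ be one plus the number of input letters and rings in cycle $k$. If $\delta_j>0$, let $\pi_j>0$ be the probability that a cycle contains $D_j$. We assume $\E N_1^2<\infty$, which holds in the main example if inter-arrival times and batch sizes have finite second moments. Put
\[
\sigma=(\E N_1^2)^{1/2}\Bigl(4+2\sum_{j:\,\delta_j>0}\pi_j^{-1}\Bigr).
\]

\begin{theorem}\label{quant}
Let the input be regenerative with $\E N_1^2<\infty$, and let $X$ start empty. There is an absolute constant $c$ for which the following hold.
\begin{enumerate}
\item[(a)] Whether or not the network is stable, for all $n\ge1$ and all $j$,
\[
\E|S_j(T_n)-na\mu_j\rho_j|\le c\,dH^2\sigma\sqrt n,\qquad \E\|X(T_n)-nav\|\le c\,dH\sigma\sqrt n .
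\]
\item[(b)] If $\delta_i>0$, then $\E X_i^*(T_0)\le\sigma$. If $\delta_i=0$ and $\gamma_i<0$, then
\[
\E X_i^*(T_0)\le\frac{14H\sigma^2}{a|\gamma_i|},
\]
whether or not the other nodes are stable.
\item[(c)] Let the network be stable, and put $\Gamma=\min(1,a|\gamma_1|,\dots,a|\gamma_d|)$. For all integers $\ell,m\ge1$,
\[
\Prob\bigl(X(T_{\ell m})\ne X^*(T_{\ell m})\bigr)\le c\,dH^2\sigma^2\Bigl(\frac1{\ell\,\Gamma}+\frac1{m\,\Gamma^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

The $M/M/1$ queue shows that the orders $\sqrt n$ in (a) and $1/|\gamma_i|$ in (b) cannot be improved. When the $T_k$ are the arrival epochs of positive batches, (b) also bounds the mean pre-arrival content.

We first bound the nodes that receive disasters. If $\delta_j>0$, let $B_j$ be the sum of $N_k$ over the cycles $k\le0$, going back to and including the last one that contains $D_j$. Then $X_j^s(0)\le B_j$ for all $s<0$. Independence and Minkowski's inequality give
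\begin{equation}\label{B}
(\E B_j^2)^{1/2}\le(\E N_1^2)^{1/2}\sum_{l\ge0}(1-\pi_j)^{l/2}\le2(\E N_1^2)^{1/2}/\pi_j\le\sigma .
\end{equation}
The next lemma controls the fluctuations of the stationary flows at every load. It is proved in the Appendix.

\begin{lemma}\label{var}
Let $\phi_k$ be the increment over cycle $k$ of one of the processes $Z_i$, $S_i^*$ or, if $\delta_i=0$, $Q_i^*$. Put $\Sigma_n=\sum_{k=1}^n(\phi_k-\E\phi_k)$. Then
\[
\E\Sigma_n^2\le100H^2\sigma^2n,\qquad \E\max_{1\le k\le n}|\Sigma_k|\le80H\sigma\sqrt n .
\]
If node $i$ is stable, then $|\mathrm{Cov}(\min(X_i^*(0),K),\phi_1)|\le6H\sigma^2$ for every $K>0$.
\end{lemma}

By the ergodic theorem, $\E\phi_1$ is $a$ times the long-run rate of the process in question.

\begin{proof}[Proof of Theorem \ref{quant}]
(a) Put $X_j^*\equiv\infty$ at unstable nodes, with $\infty\pm1=\infty$. Then $X^*$ is adapted and obeys the rules of the network, and $S^*$ counts its effective rings.

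Let $Y$ start empty and obey the same rules, with one change. At time $0$, and after every input letter and every ring, insert a customer at each node $j$ with $Y_j=0<X_j^*$. By induction, $Y\le X^*$, and the two have the same empty nodes whenever an input letter or a ring occurs. So they have the same effective rings. Let $J_j$ count the insertions at $j$ up to time $T_n$.

If $\delta_j=0$, then $Y_j$ and $Z_j$ make the same steps apart from insertions. Hence $Y_j(T_n)-Z_j(T_n)=J_j$. Just after the last insertion $Y_j=1$, and $Z_j$ makes fewer than $N_k$ unit steps in cycle $k$. Therefore
\[
J_j\le b_j:=\max_{0\le k\le n}(-Z_j(T_k))+\max_{1\le k\le n}N_k .
\]
Since $v_j\ge0$, Lemma \ref{var} bounds the mean of the first term by $80H\sigma\sqrt n$. The mean of the second is at most $(n\E N_1^2)^{1/2}$.

If $\delta_j>0$, put $b_j=B_j$. The gap $X_j^*-Y_j$ starts at $X_j^*(0)\le b_j$, never increases, and falls by one at each insertion. So again both $J_j$ and $Y_j(T_n)-Z_j(T_n)$ lie in $[0,b_j]$.

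Thus $b=\sum_jb_j$ has mean at most $81\,dH\sigma\sqrt n$. The insertion part of Lemma \ref{couple} gives
\[
\|X(T_n)-Z(T_n)\|\le2b,\qquad \E|S_j(T_n)-S_j^*(T_n)|\le H\,\E b .
\]
The variance bounds for $Z$ and $S^*$ in Lemma \ref{var} complete the proof of (a).

(b) The first claim follows from (\ref{B}). For the second, let $f=\min(X_i^*(0),K)$ and $\phi_1=Q_i^*(T_1)$. By (\ref{Qrate}) and (\ref{sandwich}), $\E\phi_1=a|g_i(\rho)|\ge a|\gamma_i|/2$.

We have $\phi_1\le N_1$. If $\phi_1>0$, then node $i$ is empty at some moment of cycle $1$, so $f\le N_1$. Hence $\E[f\phi_1]\le\sigma^2$, and Lemma \ref{var} gives
\[
\E f\;\E\phi_1=\E[f\phi_1]-\mathrm{Cov}(f,\phi_1)\le7H\sigma^2 .
\]
Now let $K\to\infty$.

(c) Split the first $\ell m$ cycles into $\ell$ windows of $m$ cycles. Call a window \emph{good} if it contains $D_i$ for each $i$ with $\delta_i>0$, and $Q_i^*$ increases in it for each other $i$. We have $(1-\pi_i)^m\le1/(m\pi_i)\le\sigma/m$. Together with Chebyshev's inequality and Lemma \ref{var}, this shows that a window is bad with probability at most $\beta=400\,dH^2\sigma^2/(m\Gamma^2)$.

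If $X-X^*$ is constant on a good window, then it is zero there. Indeed, a letter $D_i$ makes coordinate $i$ of the difference zero. A ring or a letter $R_i$ that is lost in $X^*$ changes the difference unless $X_i=0$ as well. Later letters of the same word cannot undo these changes, because they move each coordinate of the difference only towards zero.

So if the copies still differ at $T_{\ell m}$, every window is either bad or carries variation at least one. By Lemma \ref{couple},
\[
\ell\,\Prob\bigl(X(T_{\ell m})\ne X^*(T_{\ell m})\bigr)\le3H\,\E\|X^*(0)\|+\ell\beta .
\]
Part (b) gives $\E\|X^*(0)\|\le14\,dH\sigma^2/\Gamma$, which proves (c).
\end{proof}

\begin{corollary}\label{alg}
Under the assumptions of Theorem \ref{quant}, suppose that cycles can be sampled, and that the rates, the routing probabilities, $a$ and $\sigma$ are known. For $\varepsilon>0$ and $0<\alpha<1$, all finite $\gamma_i$ can be estimated within $\varepsilon$, with probability at least $1-\alpha$, by simulating
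\[
O\Bigl(d\Bigl\lceil\frac{d^4H^4\sigma^2}{a^2\varepsilon^2}\Bigr\rceil\log\frac{2d}{\alpha}\Bigr)
\]
cycles. With that probability, stability is decided correctly whenever $|\max_i\gamma_i|>\varepsilon$.
\end{corollary}
\begin{proof}
Saturating node $i$ preserves the regeneration epochs and increases neither $H$ nor $\sigma$. Run the saturated network for $n$ cycles from the empty state, and replace $\mu_j\rho_j^{(i)}$ in (\ref{gamma}) by $S_j(T_n)/(na)$. By Theorem \ref{quant}(a), the mean error is at most $c\,d^2H^2\sigma/(a\sqrt n)$. Choose $n$ so that this is at most $\varepsilon/4$. One run is then accurate with probability at least $3/4$. For each $i$, take the median of $O(\log(2d/\alpha))$ independent runs.
\end{proof}

\section{Special cases}\label{sec4}
For a network without disasters, \emph{Gelenbe's condition} is that the equations
\begin{equation}\label{traffic}
\hat\rho_i=\frac{\lambda_i+\sum_j\mu_j\hat\rho_jp^+_{ji}}{\mu_i+\eta_i+\sum_j\mu_j\hat\rho_jp^-_{ji}},\qquad 1\le i\le d,
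\end{equation}
have a solution in $[0,1)^d$. Gelenbe's theorem \cite{G91} states that, for independent single Poisson arrivals, such a solution gives the stationary law $\prod_i(1-\hat\rho_i)\hat\rho_i^{\,x_i}$.

\paragraph{Case 1: One or two nodes.}
For $d=1$, Theorem \ref{main} says that the queue is stable exactly when $\delta_1>0$ or $\lambda_1<\mu_1+\eta_1$. These are the conditions given in \cite{GKB}.

Now let $d=2$, $\delta_1=0$ and $p^+_{12}=0$. Give node 2 the input of \cite{GKB}, with $\delta_2>0$. When node 1 is saturated, node 2 is the queue of that paper, with negative arrival rate $\eta_2+\mu_1p^-_{12}$. Let $p_0$ be its probability of being empty at an arbitrary epoch. The network is stable if and only if
\begin{equation}\label{two}
\lambda_1<\mu_1+\eta_1-\mu_2(p^+_{21}-p^-_{21})(1-p_0).
\end{equation}

\paragraph{Case 2: Networks whose stability depends only on rates.}
Call the input \emph{plain} if it has no disasters and its negative customers form Poisson processes, independent of each other and of the positive input. The positive input may be any stationary ergodic process with finite rates.

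Consider a directed graph without loops whose edges are labelled positive or negative. A network \emph{on} this graph has $p^\pm_{ij}=0$ unless there is an edge $i\to j$ of that sign. Call the graph \emph{insensitive} if, for every open network on it, plain inputs with the same rates are either all stable or all unstable.

\begin{theorem}\label{graph}
A graph is insensitive if and only if, for every negative edge $i\to j$, no node other than $i$ and $j$ can be reached from $j$. On every other graph, Gelenbe's condition is neither necessary nor sufficient for stability. This is so even when the input consists of one Poisson stream and one renewal stream with batches of size at most two.
\end{theorem}
\begin{proof}
Assume the graph condition and fix a node $k$. Let $U$ be the set of other nodes from which $k$ can be reached. Only nodes of $U$ contribute to the sum in $\gamma_k$, and every edge into $U$ comes from $U\cup\{k\}$. By assumption, no negative edge joins two nodes of $U$.

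Saturate $k$. The negative arrivals at $j\in U$ are then Poisson with rate $\eta_j'=\eta_j+\mu_kp^-_{kj}$, and their future is independent of the past of the network. By the martingale argument used for Theorem \ref{main}(a), they remove customers at rate $\eta_j'\rho_j^{(k)}$. The growth rate of node $j$ is nonnegative, and it is zero if $\rho_j^{(k)}<1$. So $y_j=\mu_j\rho_j^{(k)}$ satisfies
\[
y_j=\min\Bigl\{\mu_j,\ \frac{\mu_j}{\mu_j+\eta_j'}\Bigl(\lambda_j+\mu_kp^+_{kj}+\sum_{l\in U}y_lp^+_{lj}\Bigr)\Bigr\},\qquad j\in U .
\]
Two solutions satisfy $|y_j-y_j'|\le\sum_{l\in U}|y_l-y_l'|p_{lj}$. They coincide because the network is open. Hence every $\gamma_k$ is determined by the rates, and the graph is insensitive.

Conversely, suppose that $1\to2$ is a negative edge and that some path from 2 leaves $\{1,2\}$. Call the first outside node on this path 3. It is entered from a node $m\in\{1,2\}$, and if $m=1$ there is an edge $2\to1$. Give probability $1/2$ to the negative edge $1\to2$, to one edge $m\to3$ and, if $m=1$, to one edge $2\to1$. Give all other edges probability zero.

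Take all $\mu_i=1$, all $\eta_i=0$, and $\lambda_1=\lambda_2=\varepsilon<1/4$. Node 3 has an independent Poisson stream of rate $\lambda_3$. The remaining nodes have no input.

The sum $X_1+X_2$ rises only by external arrivals. When positive, it falls at rate at least $1/2$. It is therefore stochastically dominated by a single queue with the same arrivals and service rate $1/2$, so nodes 1 and 2 are stable. Put $\theta=\Prob(X_1^*(0)>0,\,X_2^*(0)>0)$. Balance of the stationary flows gives
\[
\rho_2=\varepsilon-\theta/2,\qquad \rho_1=\varepsilon+p^+_{21}\rho_2-p^-_{21}\theta .
\]
So $\rho_m$ is a strictly decreasing function of $\theta$. We compare three inputs to nodes 1 and 2.
\begin{itemize}
\item \emph{Independent Poisson streams.} The right side of (\ref{traffic}) for these two nodes maps $[\varepsilon/2,2\varepsilon]^2$ into itself, so it has a fixed point there. By Gelenbe's theorem, every solution in $[0,1)^2$ equals $(\rho_1,\rho_2)$, and $\varepsilon^2/4\le\theta\le4\varepsilon^2$.
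\item \emph{Pairs at Poisson rate $\varepsilon$, one customer for each node.} Both nodes are busy at time $0$ if a pair arrives in $(-1,0]$ and neither clock rings in that interval. So $\theta\ge e^{-2}(1-e^{-\varepsilon})$.
\item \emph{One customer every $1/(2\varepsilon)$ time units, sent to a node chosen by a fair coin.} The dominating $D/M/1$ queue holds two or more customers with probability at most $r$, where $r\in(0,1)$ solves $r=e^{-(1-r)/(4\varepsilon)}$. For small $\varepsilon$ we have $r<1/2$, so $\theta\le e^{-1/(8\varepsilon)}$.
\end{itemize}
For small $\varepsilon$, the three values of $\rho_m$ are therefore distinct, with the Poisson value in the middle.

Node 3 sends nothing to other nodes, so $\gamma_3=\lambda_3-1\pm\rho_m/2$, where the sign is that of the edge $m\to3$. Hence the three critical values of $\lambda_3$ are distinct and positive. Gelenbe's condition holds exactly when $\lambda_3$ is below the middle one. Taking $\lambda_3$ slightly below and slightly above that value proves both failures.
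\end{proof}

\paragraph{Case 3: Instability at vanishing nominal loads.}
Let $K\ge2$ be an integer. Take three nodes with $\mu=(K^2,1,1/25)$ and $p^-_{12}=p^+_{23}=1$. The input consists of two independent Poisson streams of rate one. The first brings batches of size $K$ to node 1, and the second brings single customers to node 2. Equations (\ref{traffic}) give
\[
\hat\rho=\Bigl(\frac1K,\ \frac1{K+1},\ \frac{25}{K+1}\Bigr),
\]
which tends to zero as $K\to\infty$.

Nodes 1 and 2 are stable, and $\rho_1=1/K$. Suppose that node 1 is empty at time $-1$, and that during $(-1,0]$ no batch arrives, clock 2 does not ring, and a customer arrives at node 2. Then node 2 is busy at time $0$. Hence $\rho_2\ge\frac12e^{-2}(1-e^{-1})>1/25$, and $\gamma_3=\rho_2-1/25>0$. So node 3 grows linearly for every $K$.

\paragraph{Case 4: Disasters triggered by services.}
In Chao's product-form model \cite{Chao}, a ring may carry a mark $D_j$. We show that, with batch input, Theorem \ref{main} does not extend to such marks.

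Take four nodes with $\mu=(1,1,100,100)$. The rings at nodes $1,2,3,4$ carry the marks $D_4,D_3,A_1,A_2$ respectively. Batches of size $10^4$ arrive at nodes 3 and 4 in independent Poisson streams of rate $10^{-3}$.

Saturate node 2. Nodes 3 and 1 then form a network of Section \ref{sec2}, in which node 3 receives Poisson disasters at rate one. Node 3 can be busy only if its last batch came after its last disaster. So $\rho_3\le10^{-3}$, and node 1 is stable with $\rho_1=100\rho_3\le0.1$. The departures from node 1 couple with a stationary ergodic stream of disasters for node 4. Theorem \ref{main} therefore applies to node 4 as well.

Suppose that nodes 1 and 3 are empty at time $-50$. Suppose also that during $(-50,0]$ no batch reaches node 3, a batch reaches node 4, and clock 4 rings fewer than $10^4$ times. Then node 4 is busy at time $0$. Using Markov's inequality for the last event, we get
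\[
100\rho_4\ge100\cdot0.899\cdot e^{-0.05}(1-e^{-0.05})\cdot\tfrac12>2 .
\]
So the arrivals at node 2, minus its rings, have drift $w=100\rho_4-1>0$.

Now start the original network from $(0,n,0,0)$, where $n$ is a large multiple of $10^4$. With positive probability node 2 never empties, and then $X(t)/t\to(0,w,0,0)$. This starting state can be reached from the empty state. By symmetry, the network started empty has each of the limits $(0,w,0,0)$ and $(w,0,0,0)$ with positive probability.

\section{Numerical observation}\label{sec5}
We evaluate (\ref{two}) for $\mu_1=\mu_2=\delta_2=1$, $\eta_1=\eta_2=0$, $p^-_{12}=1$, $p^+_{21}=1/2$ and $p^-_{21}=0$. Single customers arrive at node 2 in a renewal stream of rate one, whose inter-arrival time has Laplace--Stieltjes transform $A^*$. The formulas of \cite{GKB} give $1-p_0=(1-r)/(3-2r)$, where $r\in(0,1)$ solves $r=A^*(3-2r)$.

\begin{table}[h]
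\centering
\caption{The stability threshold for three inter-arrival distributions at node 2}\label{tab}
\begin{tabular}{|c|ccc|}
\hline
Distribution & $r$ & $1-p_0$ & critical $\lambda_1$\\ \hline
Exponential & 0.2929 & 0.2929 & 0.8536\\
Erlang ($E_4$) & 0.1230 & 0.3184 & 0.8408\\
Deterministic & 0.0556 & 0.3269 & 0.8365\\ \hline
\end{tabular}
\end{table}

In Table \ref{tab}, more regular arrivals shrink the stability region. The reason is that more customers survive at node 2 and pass to node 1. At $\lambda_1=0.845$, the network is stable with Poisson arrivals at node 2, and unstable with Erlang or deterministic arrivals of the same rate.

\section{Concluding remarks}\label{sec6}
For open G-networks with exponential servers and stationary ergodic external input, one drift per node determines both stability and growth. In general these drifts cannot be read from the traffic equations. For regenerative input with finite second moments they can be estimated efficiently, and they control the mean contents and the approach to steady state.

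We have not treated non-exponential service, where removing one customer can alter the timing of many later departures. Nor have we given a stability condition when services trigger disasters. Case 4 shows that any such theory must allow for random growth rates.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{couple}]
A letter applied in both copies either fixes $X-Y$ or moves one of its coordinates towards zero without crossing zero. The same is true of a ring that is not a mismatch. In these cases the size of the jump equals the decrease in distance.

A mismatch at $i$ lowers $|X_i-Y_i|$ by one, and it changes at most one other coordinate of $X-Y$, by at most one. So the distance does not increase, and the jump has size one or two. This proves that the distance is nonincreasing and that $M\le C\le\Delta+2M$.

Let $V=\sum_ih_i|X_i-Y_i|$. Only mismatches can increase $V$. Whether a ring is a mismatch is decided before its mark is revealed. Averaged over the mark, a mismatch at $i$ changes $V$ by at most $-h_i+\sum_jp_{ij}h_j$, which equals $-1$ by (\ref{h}). So $V$ plus the running number of mismatches is a nonnegative supermartingale. Hence $\E[M\mid\mathcal F_s]\le V(s)\le H\Delta$.

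The distance never exceeds $\Delta$. So after any mismatch, the conditional mean number of later mismatches is again at most $H\Delta$. Summing over the mismatches gives
\[
\E[M(M-1)/2\mid\mathcal F_s]\le H^2\Delta^2 .
\]
Since $H\Delta$ is zero or at least one, the bound on $M^2$ follows.

Finally, an insertion raises the distance by at most one and raises $V$ by at most $H$. The same arguments then give the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{var}]
Let $\omega_k$ consist of the length, input and marked rings of cycle $k$. The $\omega_k$ are i.i.d., and $\phi_k$ is a fixed function of $(\omega_k,\omega_{k-1},\dots)$. It is square integrable, by (\ref{B}) and the assumption on $N_1$.

\emph{Replacing one cycle.} Replace $\omega_0$ by an independent copy $\omega_0'$, keeping the end of that cycle at time $0$. Denote the resulting quantities by primes. Let $\tilde B_j$ be defined like $B_j$, but from the cycles $k\le-1$, and put
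\[
\Delta=2(N_0+N_0')+\sum_{j:\,\delta_j>0}\tilde B_j .
\]
By (\ref{B}), $\E\Delta^2\le\sigma^2$.

Start both versions empty at the beginning of cycle $-n$. They agree at the beginning of cycle $0$, when each node $j$ with $\delta_j>0$ holds at most $\tilde B_j$ customers. Apart from disasters, each input letter or ring makes at most two unit steps. So their distance at time $0$ is at most $\Delta$.

Apply Lemma \ref{couple} from time $0$. Summed over the cycles $k\ge1$, the absolute differences between the increments of $X_i$ in the two versions are at most $C$. The corresponding sum is at most $M$ for $S_i$, and at most $C+M$ for $Q_i$ by (\ref{balance}). Each sum is at most $2(\Delta+2M)$.

Let $n\to\infty$, and use Lemma \ref{flows} and Fatou's lemma. Put $m_k=|\phi_k-\phi_k'|$ and $U=\sum_{k\ge1}m_k$, and let $\mathcal G$ be generated by $\omega_0'$ and $(\omega_k)_{k\le0}$. We obtain
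\begin{equation}\label{influence}
m_k=0\ \ (k<0),\qquad m_0\le\Delta,\qquad \E[U\mid\mathcal G]\le6H\Delta,\qquad \E[U^2\mid\mathcal G]\le81H^2\Delta^2 .
\end{equation}
Moreover, at a stable node $i$, the two versions of $X_i^*(T_k)$ differ by at most $\Delta$ for every $k\ge0$.

\emph{Variances.} Let $\mathcal G_l$ be generated by $(\omega_k)_{k\le l}$. For a square integrable function $f$ of the cycles, let $f^{(l)}$ be its value when $\omega_l$ is replaced by an independent copy. Then
\[
\Pi_lf:=\E[f\mid\mathcal G_l]-\E[f\mid\mathcal G_{l-1}]=\E[f-f^{(l)}\mid\mathcal G_l].
\]
The $\sigma$-field $\bigcap_l\mathcal G_l$ is trivial, so $\mathrm{Cov}(f,\tilde f)=\sum_l\E[\Pi_lf\;\Pi_l\tilde f]$ for any two such functions.

Let $f$ be $\Sigma_n$ or $\Theta_n=\max_{1\le k\le n}|\Sigma_k|$. Then $|f-f^{(l)}|\le\sum_{k=1}^n|\phi_k-\phi_k^{(l)}|$. By stationarity, this sum has the law of $\sum_{k=1-l}^{n-l}m_k$. Each $m_k$ occurs in exactly $n$ of these sums as $l$ ranges over $\mathbb Z$. Hence (\ref{influence}) gives
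\[
\mathrm{Var}f\le\sum_l\E\Bigl(\sum_{k=1-l}^{n-l}m_k\Bigr)^2\le n\,\E(m_0+U)^2\le n\kappa^2,\qquad \kappa=10H\sigma .
\]
This proves the bound on $\E\Sigma_n^2$.

\emph{The maximum.} Let $\tilde\Theta_n$ be the version of $\Theta_n$ for the cycles $n+1,\dots,2n$. Then $\Theta_{2n}\le|\Sigma_n|+\max(\Theta_n,\tilde\Theta_n)$. By the variance bound for $\Theta_n$,
\[
\E\max(\Theta_n,\tilde\Theta_n)=\E\Theta_n+\tfrac12\E|\Theta_n-\tilde\Theta_n|\le\E\Theta_n+\kappa\sqrt n .
\]
So $\E\Theta_{2n}\le\E\Theta_n+2\kappa\sqrt n$, and $\E\Theta_1\le\kappa$. Since $7\le5\sqrt2$, induction gives $\E\Theta_n\le5\kappa\sqrt n$ when $n$ is a power of two. As $\Theta_n$ is nondecreasing, $\E\Theta_n\le8\kappa\sqrt n$ for all $n$.

\emph{The covariance.} Let $f=\min(X_i^*(0),K)$. Put $\bar\Delta_0=\E[\Delta\mid\mathcal G_0]$, and let $\bar\Delta_l$ be its shift to cycle $l$. We have $\Pi_lf=0$ for $l>0$. For $l\le0$, the remark after (\ref{influence}) gives $|\Pi_lf|\le\bar\Delta_l$. By stationarity and (\ref{influence}),
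\[
|\mathrm{Cov}(f,\phi_1)|\le\sum_{l\le0}\E\bigl[\bar\Delta_l\,|\phi_1-\phi_1^{(l)}|\bigr]=\E[\bar\Delta_0U]\le6H\,\E[\bar\Delta_0\Delta]\le6H\sigma^2 .
\]
This completes the proof.
\end{proof}

\end{document}
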